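\documentclass{amsart}

\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\Kx}{K_{\mathbf{x}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Extraordinary eigenvalues of principal submatrices]{Extraordinary eigenvalues of principal submatrices of Kac--Murdock--Szeg\H{o} matrices\\ with a complex parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An eigenvalue of an $n\times n$ principal submatrix of a Kac--Murdock--Szeg\H{o} matrix $[\rho^{|j-k|}]$ is termed ``extraordinary'' if its magnitude exceeds $n$. When $\rho$ is real, there are at most two such eigenvalues. It is shown that the largest possible number, taken over all complex $\rho$ and all sets of $n$ indices, is at most $\pi\sqrt{n/2}+4$ and is asymptotic to $\pi\sqrt{n/2}$ as $n\to\infty$. The same asymptotic law governs the number of eigenvalues that can simultaneously be made arbitrarily large, even though no more than two singular values ever exceed $n$. The upper bound comes from two sum rules for the characteristic polynomial. The matching lower bound comes from nilpotent tridiagonal matrices, which we construct by solving a nonlinear boundary-value problem on a triangular grid.
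\end{abstract}

\maketitle

\section{Introduction}

This paper takes its starting point from the work of Fikioris and Mavrogordatos \cite{FM} on the Kac--Murdock--Szeg\H{o} matrix $K_n(\rho)=[\rho^{|j-k|}]_{j,k=1}^n$, $\rho\in\mathbb{C}$. Given positive integers $x_1<x_2<\cdots<x_n$, we consider
\begin{equation}\label{eq:matrix}
\Kx(\rho)=\left[\rho^{|x_j-x_k|}\right]_{j,k=1}^{n}=\begin{bmatrix}
1 & \rho^{x_2-x_1} & \ldots & \rho^{x_n-x_1}\\
\rho^{x_2-x_1} & 1 & \ldots & \rho^{x_n-x_2}\\
\vdots & \vdots & \ddots & \vdots\\
\rho^{x_n-x_1} & \rho^{x_n-x_2} & \ldots & 1
\end{bmatrix}.
\end{equation}
These are precisely the $n\times n$ principal submatrices of Kac--Murdock--Szeg\H{o} matrices of arbitrary dimension. Consecutive indices give $K_n(\rho)$ itself. We always take $n\ge2$ and count eigenvalues with their algebraic multiplicities. The terminology of \cite{FM} carries over as follows.

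\begin{definition}
An eigenvalue $\lambda$ of the $n\times n$ matrix $\Kx(\rho)$ is \emph{extraordinary} if $|\lambda|>n$.
\end{definition}

The Toeplitz matrix $K_n(\rho)$ has at most two extraordinary eigenvalues when $\rho$ is real \cite{Fik}, and exactly two when $|\rho|$ is sufficiently large \cite{FM}. Section 6 of \cite{FM} extends the bound of two to all $\rho\in\mathbb{C}$, subject to a conjecture formulated there. (Nothing herein depends on that conjecture.) Does the number two belong to the function $\rho^{|x-y|}$, or does it require equally spaced indices? In the real case, the spacing is immaterial.

\begin{proposition}\label{prop:real}
For every $\rho\in\mathbb{C}$ and every $\mathbf{x}$, at most two singular values of $\Kx(\rho)$ exceed $n$. In particular, $\Kx(\rho)$ has at most two extraordinary eigenvalues when $\rho\in\mathbb{R}$.
\end{proposition}

\begin{proof}
If $|\rho|\le1$, the norm of $\Kx(\rho)$ is at most $n$. If $|\rho|>1$, the same is true of $\Kx(1/\rho)$, and $\Kx(\rho)+\Kx(1/\rho)=[\rho^{x_j-x_k}+\rho^{x_k-x_j}]$ has rank at most two. For real $\rho$, the matrix is real-symmetric.
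\end{proof}

The complex case is different already for $n=3$. Take $\mathbf{x}=(1,2,13)$ and $\rho=\ii\sqrt{3/2}$. The characteristic polynomial is
\begin{equation*}
\left(\lambda^3-3\lambda^2+\tfrac92\lambda-\tfrac52\right)-\tfrac12\left(\tfrac32\right)^{11}(\lambda+5).
\end{equation*}
For $|\lambda|\le3$, the magnitude of the first term is at most $70$ and that of the second exceeds $86$. Thus all three eigenvalues are extraordinary. Our goal is to determine how far this phenomenon can go.

\begin{definition}
For $R>0$, let $E(n,R)$ be the largest number of eigenvalues of magnitude greater than $R$ that $\Kx(\rho)$ can have, as $\rho\in\mathbb{C}$ and $x_1<\cdots<x_n$ vary. Let $E(n,\infty)=\min_{R>0}E(n,R)$.
\end{definition}

Accordingly, $E(n,n)$ is the largest possible number of extraordinary eigenvalues, while $E(n,\infty)$ is the number of eigenvalues that can simultaneously be made arbitrarily large. The following is our main result.

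\begin{theorem}\label{th:main}
(i) For all $n\ge2$ and $R>0$,
\begin{equation}\label{eq:upper}
E(n,R)\le\pi\sqrt{\frac n2}+\frac{4n}{R}.
\end{equation}
(ii) For all $n\ge2$, $E(n,\infty)\ge2\lfloor\sqrt{n/2}\rfloor$.\\
(iii) As $n\to\infty$,
\begin{equation}\label{eq:law}
(1-o(1))\,\pi\sqrt{\frac n2}\le E(n,\infty)\le E(n,n)\le\pi\sqrt{\frac n2}+4.
\end{equation}
\end{theorem}

Parts (i), (ii), and (iii) are proved in Sections 3, 4, and 5, respectively. In the matrices that give the lower bounds, $\rho$ lies just outside the unit circle, and no restriction is placed on the size of $x_n$. The constant $\pi/\sqrt2$ is visible even in small dimensions; see Table \ref{tab:small}, which is justified in Section 6.

\begin{table}[h!]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$n$ & 3 & 4 & 5 & 6 & 7 & 8 & 9\\ \hline
$\pi\sqrt{n/2}$ & 3.85 & 4.44 & 4.97 & 5.44 & 5.88 & 6.28 & 6.66\\ \hline
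$E(n,\infty)$ & 3 & 4 & 4 & 5 & 5 & 6 & 6\\ \hline
\end{tabular}
\end{center}
\caption{Exact number of eigenvalues that can simultaneously be made arbitrarily large.}\label{tab:small}
\end{table}

The sequels to \cite{FM} treat eigenvalue bifurcations \cite{Fik2} and thresholds other than $n$ \cite{FP}, always for equally spaced indices. Unequally spaced versions with a complex parameter occur as the ``phase matrices'' of Lonigro \cite{Lon}, who relates them to bound states and resonances of atoms in a waveguide and plots their eigenvalues for $n=3$. We know of no earlier study of the extremal number $E(n,R)$.

Several of our tools are borrowed. The second sum rule in Lemma \ref{lemma:sumrules} is a version of the Bode--Fano inequality of network theory \cite{Bode,Fano}; see \cite{MM} for a recent account. The configurations we approximate are the ladders of Butterworth filters \cite{Wei}, and the associated nilpotent tridiagonal matrices appear in \cite{BDH}. The relations of Section 4.2 are the rhombus rules of Rutishauser \cite{Rut}, whose solutions on a triangle, under different boundary conditions, are studied by Givental \cite{Giv} and Rietsch \cite{Rie}. The main additional steps are a sharp way of turning the sum rules into an eigenvalue count (Theorem \ref{th:inequality}), and the replacement of the Butterworth weights by integers without destroying exact nilpotency (Theorem \ref{th:integer}).

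\section{Preliminaries}

This section gives a product formula for the characteristic polynomial, and the properties of an auxiliary function. Set
\begin{equation*}
W(y)=\begin{bmatrix}1-y&-y\\ y&1+y\end{bmatrix}=I-y\begin{bmatrix}1\\-1\end{bmatrix}\begin{bmatrix}1&1\end{bmatrix},\qquad
\Delta(a)=\begin{bmatrix}1&0\\0&a\end{bmatrix}.
\end{equation*}
Note that $W(y)W(y')=W(y+y')$, and that $W(y)$ acts on row vectors by
\begin{equation}\label{eq:action}
(p,q)\,W(y)=\bigl(p-y(p-q),\;q-y(p-q)\bigr).
\end{equation}

\begin{definition}
A \emph{chain} of length $N$ consists of \emph{weights} $m_1,\ldots,m_N>0$ and \emph{gaps} $a_1,\ldots,a_{N-1}\in\mathbb{C}$. Its \emph{transfer matrix} is
\begin{equation}\label{eq:transfer}
T(\zeta)=W(m_1\zeta)\,\Delta(a_1)\,W(m_2\zeta)\cdots\Delta(a_{N-1})\,W(m_N\zeta).
\end{equation}
\end{definition}

The determinant formula in the next lemma is classical.

\begin{lemma}\label{lemma:det}
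Let $\rho\in\mathbb{C}$ and $a_j=\rho^{2(x_{j+1}-x_j)}$.\\
(i) $\det\Kx(\rho)=\prod_{j=1}^{n-1}(1-a_j)$.\\
(ii) $\det(I-\zeta\Kx(\rho))=T_{11}(\zeta)$, where $T$ belongs to the chain of length $n$ with unit weights and gaps $a_j$.\\
(iii) If $|\rho|>1$, then $\tr\Kx(\rho)^{-1}+\tr\Kx(1/\rho)^{-1}=2$.
\end{lemma}

\begin{proof}
(i) For $j=1,\ldots,n-1$, subtract $\rho^{x_{j+1}-x_j}$ times row $j+1$ from row $j$. The result is triangular, with diagonal $1-a_1,\ldots,1-a_{n-1},1$.

(ii) Expand (\ref{eq:transfer}). Choosing the rank-one part of $W$ at the positions $j_1<\cdots<j_r$, and the identity elsewhere, contributes
\begin{equation*}
(-\zeta)^r\prod_{l=1}^{r-1}\left(1-a_{j_l}a_{j_l+1}\cdots a_{j_{l+1}-1}\right)
\end{equation*}
to $T_{11}$. By (i), this is $(-\zeta)^r$ times the corresponding principal minor.

(iii) By (i) and Cramer's rule, the diagonal entries of $\Kx(\rho)^{-1}$ are
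\begin{equation*}
\frac1{1-a_1},\qquad \frac{1-a_{j-1}a_j}{(1-a_{j-1})(1-a_j)}\quad(1<j<n),\qquad\frac1{1-a_{n-1}}.
\end{equation*}
When all $a_j$ are inverted, the middle entries change sign. For the first and last entries, use $(1-a)^{-1}+(1-a^{-1})^{-1}=1$.
\end{proof}

Eigenvalues will be counted by means of the logarithmic potential
\begin{equation}\label{eq:Phi}
\Phi(t)=\int_{-\infty}^{\infty}h(\omega)\ln|t-\omega|\,d\omega,\qquad
h(\omega)=\begin{cases}-1,&|\omega|<1,\\ \omega^{-2},&|\omega|\ge1.\end{cases}
\end{equation}
Observe that $h$ has integral zero. The function $\Phi$ is continuous in $\mathbb{C}$ and harmonic off the real axis, with $\Phi(t)=\Phi(-t)=\Phi(\bar t)$ and $\Phi(0)=4$.

\begin{lemma}\label{lemma:Phi}
For all $t\in\mathbb{C}$, we have $\Phi(t)\ge\max\{0,\,4-5|t|\}$.
\end{lemma}

\begin{proof}
Let $\im t>0$ and $\mathcal{L}(t)=\ln\frac{1+t}{1-t}$ (principal value). Elementary integration gives
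\begin{equation*}
\int_{-\infty}^\infty\frac{h(\omega)}{t-\omega}\,d\omega=\ii\pi+\frac2t-\left(1+\frac1{t^2}\right)\mathcal{L}(t).
\end{equation*}
Integrating with respect to $t$ and using $\Phi(0)=4$, we get
\begin{equation}\label{eq:Phiclosed}
\Phi(t)=\re\left[2+\left(\frac1t-t\right)\mathcal{L}(t)+\ii\pi t\right].
\end{equation}
Consequently,
\begin{equation}\label{eq:Phiseries}
\Phi(t)=4-\pi|\im t|-\re\sum_{k=1}^\infty\frac{4t^{2k}}{4k^2-1},\qquad|t|\le1.
\end{equation}
The coefficients of the series add up to $2$, so that $2\le\Phi\le4$ on $[-1,1]$. For real $t\ne0$, eqn. (\ref{eq:Phiclosed}) gives $\Phi(t)+\Phi(1/t)=4$. Thus $\Phi\ge0$ on the real axis. As $t\to\infty$, we have $\mathcal{L}(t)=\ii\pi+2/t+O(t^{-3})$ and hence $\Phi(t)\to0$. By the minimum principle, $\Phi\ge0$ everywhere. Finally, for $|t|\le4/5$, eqn. (\ref{eq:Phiseries}) gives $\Phi(t)\ge4-\pi|t|-2|t|^2\ge4-5|t|$.
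\end{proof}

\section{Sum rules and the upper bound}

We attach two polynomials to $\Kx(\rho)$. When $|\rho|>1$, let
\begin{equation}\label{eq:PQ}
P(\zeta)=\rho^{-2(x_n-x_1)}\det\bigl(I-\zeta\Kx(\rho)\bigr),\qquad Q(\zeta)=\det\bigl(I+\zeta\Kx(1/\rho)\bigr).
\end{equation}
When $|\rho|\le1$, let $P(\zeta)=Q(\zeta)=\det(I+\zeta\Kx(\rho))$. In either case the zeros of $P$ are, up to sign, the reciprocals of the nonzero eigenvalues of $\Kx(\rho)$.

\begin{lemma}\label{lemma:passive}
For $\re\zeta\ge0$, we have $|Q(\zeta)|\ge\max\{1,|P(\zeta)|\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:det}(ii), $Q=S_{11}$, where
\begin{equation*}
S=W(-\zeta)\Delta(b_1)W(-\zeta)\cdots\Delta(b_{n-1})W(-\zeta),\qquad|b_j|\le1.
\end{equation*}
Here $b_j=1/a_j$ if $|\rho|>1$, and $b_j=a_j$ otherwise. By (\ref{eq:action}), multiplying $(p,q)$ by $W(-\zeta)$ adds $2|p-q|^2\re\zeta$ to $|p|^2-|q|^2$. Multiplying by $\Delta(b_j)$ does not decrease this quantity either. Therefore $(p',q')=(p,q)S$ satisfies
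\begin{equation}\label{eq:contraction}
|p|^2+|q'|^2\le|p'|^2+|q|^2.
\end{equation}
The choice $(p,q)=(1,0)$ gives $|S_{11}|\ge1$. In particular, $(p',q)$ can be prescribed arbitrarily, and it determines $(p,q')$. By (\ref{eq:contraction}), the linear map $(p',q)\mapsto(p,q')$ is a contraction. Its determinant is $S_{22}/S_{11}$, so $|S_{22}|\le|S_{11}|$.

It remains to show that $S_{22}=P$ when $|\rho|>1$. Interchanging the two rows and the two columns turns $W(-\zeta)$ into $W(\zeta)$, and $\Delta(b_j)$ into $b_j\Delta(a_j)$. The claim thus follows from Lemma \ref{lemma:det}(ii).
\end{proof}

We write $\ln^{\pm}y=\max\{\pm\ln y,0\}$.

\begin{lemma}\label{lemma:sumrules}
The polynomial $P$ satisfies
\begin{equation}\label{eq:sumrules}
\int_{-\infty}^{\infty}\frac{\ln^+|P(\ii\omega)|}{\omega^2}\,d\omega\le\pi n,\qquad
\int_{-\infty}^{\infty}\ln^-|P(\ii\omega)|\,d\omega\le2\pi.
\end{equation}
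\end{lemma}

\begin{proof}
By Lemma \ref{lemma:passive}, $\ln^+|P|\le\ln|Q|$ and $\ln^-|P|\le\ln|Q/P|$ on the imaginary axis. We integrate the right-hand sides by pairing $\omega$ with $-\omega$ and using the standard integrals
\begin{equation*}
\int_0^\infty\frac{\ln|1+c^2\omega^2|}{\omega^2}\,d\omega=\int_0^\infty\ln\left|1+\frac{c^2}{\omega^2}\right|d\omega=\pi|\re c|,\qquad c\in\mathbb{C}.
\end{equation*}
Write $Q(\zeta)=\prod_{j=1}^n(1+\kappa_j\zeta)$. Since $Q$ does not vanish for $\re\zeta\ge0$, we have $\re\kappa_j\ge0$. Since the matrices have unit diagonal, $\sum\kappa_j=n$. Thus the integral of $\omega^{-2}\ln|Q(\ii\omega)|$ equals $\pi n$, proving the first inequality.

The second is trivial if $|\rho|\le1$. If $|\rho|>1$, Lemma \ref{lemma:det}(i) shows that $P$ and $Q$ have degree $n$, with leading coefficients of equal magnitude. Denoting the eigenvalues of $\Kx(\rho)$ by $\lambda_j$, we obtain
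\begin{equation*}
\int_{-\infty}^\infty\ln\left|\frac{Q(\ii\omega)}{P(\ii\omega)}\right|d\omega
=\pi\sum_{j=1}^n\left(\re\frac1{\kappa_j}-\left|\re\frac1{\lambda_j}\right|\right)
\le\pi\re\sum_{j=1}^n\left(\frac1{\kappa_j}+\frac1{\lambda_j}\right).
\end{equation*}
The last expression equals $2\pi$ by Lemma \ref{lemma:det}(iii).
\end{proof}

The two sum rules combine into a single inequality for the spectrum.

\begin{theorem}\label{th:inequality}
For every $\rho\in\mathbb{C}$, every $\mathbf{x}$, and every $s>0$,
\begin{equation}\label{eq:inequality}
\sum_{\lambda}\Phi\left(\frac{1}{\ii s\lambda}\right)\le\pi\left(ns+\frac2s\right),
\end{equation}
where the sum extends over the nonzero eigenvalues of $\Kx(\rho)$.
\end{theorem}

\begin{proof}
Factor $P$ into linear factors. Because $h$ has integral zero and $\Phi$ is even, the left-hand side of (\ref{eq:inequality}) equals
\begin{equation*}
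\int_{-\infty}^\infty h(\omega)\ln|P(\ii s\omega)|\,d\omega\le\int_{-\infty}^\infty\left(\frac{\ln^+|P(\ii s\omega)|}{\omega^2}+\ln^-|P(\ii s\omega)|\right)d\omega.
\end{equation*}
Now rescale $\omega$ and use (\ref{eq:sumrules}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Suppose that $\nu$ eigenvalues have magnitude greater than $R$. Let $s_0=5/(4R)$ and $s=s_0+\sqrt{s_0^2+2/n}$, so that $ns^2+2=2ns(s-s_0)$. Theorem \ref{th:inequality} and Lemma \ref{lemma:Phi} give $4\nu(s-s_0)\le\pi(ns^2+2)$. Hence
\begin{equation*}
\nu\le\frac{\pi ns}2\le\pi\sqrt{\frac n2}+\frac{5\pi}{4}\,\frac nR,
\end{equation*}
and $5\pi/4<4$.
\end{proof}

\begin{remark}
This section makes no use of the integrality of the $x_j$. With $\re z>0$ in place of $|\rho|>1$, the same proof gives the bound (\ref{eq:upper}) for the matrices $[e^{z|x_j-x_k|}]$, where $z\in\mathbb{C}$ and $x_1<\cdots<x_n$ are real.
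\end{remark}

\section{Flat chains and triangular arrays}

We now turn to lower bounds. Large eigenvalues correspond to small zeros of $\det(I-\zeta\Kx(\rho))$, and we will produce these from chains of the following kind.

\begin{definition}
A chain of length $N$ is \emph{flat} if all of its gaps satisfy $|a_j|\ge1$ and $T_{12}(\zeta)=c\,\zeta^N$ for some $c\ne0$.
\end{definition}

For example, every chain of length one is flat.

\subsection{From flat chains to principal submatrices}

\begin{lemma}\label{lemma:glue}
Suppose that two flat chains, of lengths $N$ and $N'$, have integer weights whose combined sum is at most $n$. Then $E(n,\infty)\ge N+N'$.
\end{lemma}

\begin{proof}
Fix $R>0$. Let $T$ and $T'$ be the two transfer matrices, and let $m_0\ge0$ be $n$ minus the combined sum. With $J=\mathrm{diag}(1,-1)$ we have $JW(y)^{\mathsf T}J=W(y)$, so the second chain, read backwards, has transfer matrix $J(T')^{\mathsf T}J$. For $a>1$, let $G(\zeta)$ be the $(1,1)$ entry of
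\begin{equation}\label{eq:glued}
T(\zeta)\,\Delta(a)\,W(m_0\zeta)\,\Delta(a)\,J\,T'(\zeta)^{\mathsf T}J.
\end{equation}
As $a\to\infty$,
\begin{equation*}
a^{-2}G(\zeta)\to-(1+m_0\zeta)\,T_{12}(\zeta)\,T'_{12}(\zeta)=-cc'(1+m_0\zeta)\,\zeta^{N+N'}.
\end{equation*}
By Hurwitz's theorem, we can fix $a$ so that $G$ has at least $N+N'$ zeros in $|\zeta|<1/R$.

Since $W(m\zeta)=W(\zeta)^m$ and $\Delta(1)=I$, the product (\ref{eq:glued}) is the transfer matrix of a chain of length $n$ with unit weights, all of whose gaps have magnitude at least $1$. A sufficiently small change of these gaps leaves at least $N+N'$ zeros in the disk. By Lemma \ref{lemma:det}(ii), it thus suffices to approximate all the gaps by powers $\rho^{2d}$ ($d=1,2,\ldots$) of a single number $\rho$.

Take $\rho^2=e^{\varepsilon+\ii}$ with $\varepsilon>0$. Given $\eta>0$, choose $d_0$ so that every point of the unit circle is within $\eta$ of one of $e^{\ii},e^{2\ii},\ldots,e^{d_0\ii}$. The same then holds for any $d_0$ consecutive powers of $e^{\ii}$. If $|b|\ge1$, one of the first $d_0$ integers $d>\varepsilon^{-1}\ln|b|$ therefore satisfies
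\begin{equation*}
\left|e^{\ii d}-\frac b{|b|}\right|\le\eta,\qquad|b|\le e^{\varepsilon d}\le|b|\,e^{\varepsilon d_0}.
\end{equation*}
Choosing first $\eta$ and then $\varepsilon$ small completes the proof.
\end{proof}

\subsection{Arrays with prescribed weights}

Let $N\ge2$. Consider the graph whose vertices are the integer points $(j,k)$ with $0\le j,k\le N-1$ and $j+k\le N$, and whose edges join points at distance one. There are three kinds of vertices: \emph{axis} vertices, for which $jk=0$; \emph{interior} vertices, for which $j,k\ge1$ and $j+k<N$; and the vertices $X_i=(i,N-i)$, $1\le i\le N-1$. The two neighbors of $X_i$ are $Y_{i-1}$ and $Y_i$, where $Y_i=(i,N-1-i)$. For a real function $\sigma$ on the vertices, we define the increments
\begin{equation*}
\alpha_{j,k}=\sigma_{j,k}-\sigma_{j-1,k},\qquad\beta_{j,k}=\sigma_{j,k}-\sigma_{j,k-1},\qquad j,k\ge1.
\end{equation*}

\begin{definition}
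An \emph{array} for the weights $m_1,\ldots,m_N>0$ is a function $\sigma$ that vanishes at the axis vertices, has positive increments, and satisfies
\begin{equation}\label{eq:rhombus}
\alpha_{j,k}\,\beta_{j,k}=\alpha_{j+1,k}\,\beta_{j,k+1}
\end{equation}
at every interior vertex, together with
\begin{equation}\label{eq:boundary}
u_i+v_i=1,\quad\text{where}\quad u_i=m_i\,\alpha(X_i),\quad v_i=m_{i+1}\,\beta(X_i),\quad1\le i\le N-1.
\end{equation}
\end{definition}

\begin{lemma}\label{lemma:existence}
An array exists for any positive weights.
\end{lemma}

\begin{proof}
Put $\sigma=0$ at the axis vertices. For every other vertex $w$, define
\begin{equation*}
F_w(\sigma)=\begin{cases}\alpha_{j,k}^+\,\beta_{j,k}^+-\alpha_{j+1,k}^+\,\beta_{j,k+1}^+,&w=(j,k)\text{ interior},\\ m_i\,\alpha(X_i)+m_{i+1}\,\beta(X_i)-1,&w=X_i,\end{cases}
\end{equation*}
where $y^+=\max\{y,0\}$. Each $F_w$ is continuous, and is non-increasing in the values of $\sigma$ at vertices other than $w$. For $\sigma_{j,k}=c\,jk$ with $c>0$, all interior $F_w$ vanish, while the remaining ones are negative for small $c=c_-$ and positive for large $c=c_+$. In the box $c_-jk\le\sigma_{j,k}\le c_+jk$, we therefore have $F_w\le0$ on the face where $\sigma(w)$ is smallest, and $F_w\ge0$ on the opposite face. By the Poincar\'e--Miranda theorem \cite{Mir}, continuous functions with this property have a common zero in the box.

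We show by induction on $j+k$ that the increments of this zero are positive. If $j=1$, then $\alpha_{j,k}=\sigma_{1,k}>0$. If $j>1$, the equation at the interior vertex $(j-1,k)$ gives $\alpha_{j,k}^+\,\beta_{j-1,k+1}^+=\alpha_{j-1,k}\,\beta_{j-1,k}>0$. The argument for $\beta_{j,k}$ is symmetric.
\end{proof}

\begin{lemma}\label{lemma:nilpotent}
Given an array for $m_1,\ldots,m_N$, the chain with these weights and with gaps $a_i=-v_i/u_i$ has $T_{12}(\zeta)=c\,\zeta^N$, $c\ne0$. Hence this chain is flat iff $u_i\le1/2$ for all $i$.
\end{lemma}

\begin{proof}
For $1\le\ell\le N$, let $H_\ell$ be the $\ell\times\ell$ tridiagonal matrix given by
\begin{equation}\label{eq:H}
(H_\ell\mathbf{d})_j=-\alpha_j(d_{j+1}-d_j)-\beta_{j-1}(d_j-d_{j-1}),
\end{equation}
where $\alpha_j=\alpha_{j,\ell-j}$ and $\beta_j=\beta_{j,\ell-j}$ for $1\le j<\ell$, and $\alpha_\ell=\beta_0=0$. We first show that $H_N$ is nilpotent.

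For $\ell\ge2$ we have $H_\ell=-A\partial$, where $\partial:\mathbb{C}^\ell\to\mathbb{C}^{\ell-1}$ and $A:\mathbb{C}^{\ell-1}\to\mathbb{C}^\ell$ are given by $(\partial\mathbf{d})_j=d_{j+1}-d_j$ and $(A\mathbf{e})_j=\alpha_je_j+\beta_{j-1}e_{j-1}$. Compare the tridiagonal matrices $-\partial A$ and $H_{\ell-1}$, putting $k=\ell-1-j$. In both, the $j$th diagonal entry is $\sigma_{j,k}-\sigma_{j-1,k+1}$. The product of the $(j,j+1)$ and $(j+1,j)$ entries is $-\alpha_{j+1,k}\beta_{j,k+1}$ in the first matrix and $-\alpha_{j,k}\beta_{j,k}$ in the second. By (\ref{eq:rhombus}), the two matrices have the same characteristic polynomial. Thus $\det(\zeta I-H_\ell)=\zeta\det(\zeta I-H_{\ell-1})$. As $H_1=0$, the matrix $H_N$ is nilpotent.

Now let $(p_j,q_j)$ be the first row of the product (\ref{eq:transfer}) stopped after $W(m_j\zeta)$, and let $d_j=p_j-q_j$. Then $d_1=1$, $q_1=-m_1\zeta$, and $q_N=T_{12}$. By (\ref{eq:action}) and $1-a_j=1/u_j$,
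\begin{equation*}
d_{j+1}=d_j+\frac{q_j}{u_j},\qquad q_{j+1}=-v_j(d_{j+1}-d_j)-m_{j+1}\zeta\,d_{j+1}.
\end{equation*}
These relations show that $q_j$ has degree exactly $j$, and that
\begin{equation*}
(\zeta I-H_N)\,\mathbf{d}=(0,\ldots,0,-q_N/m_N)^{\mathsf T}.
\end{equation*}
Since $d_1\neq0$, every zero of $q_N$ is an eigenvalue of $H_N$. Therefore $q_N=c\,\zeta^N$.
\end{proof}

\subsection{Explicit arrays}

Let $0<\theta\le\pi/(2N)$ and $\tau>0$, and abbreviate $[y]=\sin(y\theta)$.

\begin{lemma}\label{lemma:explicit}
The function
\begin{equation}\label{eq:explicit}
\sigma_{j,k}=\frac{[j]\,[k]}{\tau\,[1]\,[N]\,[N+j-k]}
\end{equation}
is an array for the weights $m_i=\tau[2i-1]$, and
\begin{equation}\label{eq:uexplicit}
u_i=\frac{[i]\,[N-i]}{[2i]\,[N]}=\frac12\bigl(1-\tan(i\theta)\cot(N\theta)\bigr).
\end{equation}
With $[y]=y$ and $\tau=1$, eqn. (\ref{eq:explicit}) gives an array for the weights $m_i=2i-1$, with $u_i=(N-i)/(2N)$.
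\end{lemma}

\begin{proof}
Let $\gamma=N+j-k$. For both meanings of the bracket, we have
\begin{equation*}
[j][\gamma-1]-[j-1][\gamma]=[1][N-k],\qquad[k][\gamma+1]-[k-1][\gamma]=[1][N+j].
\end{equation*}
Hence
\begin{equation}\label{eq:increments}
\alpha_{j,k}=\frac{[k]\,[N-k]}{\tau\,[N]\,[\gamma-1]\,[\gamma]},\qquad
\beta_{j,k}=\frac{[j]\,[N+j]}{\tau\,[N]\,[\gamma]\,[\gamma+1]}.
\end{equation}
All bracketed numbers lie between $1$ and $2N-1$, so the increments are positive. Eqn. (\ref{eq:rhombus}) is immediate from (\ref{eq:increments}). At $X_i$ we have $\gamma=2i$, which gives the stated $u_i$ and $v_i=[i][N+i]/([2i][N])=1-u_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
By Lemmas \ref{lemma:nilpotent} and \ref{lemma:explicit}, the chain with
\begin{equation*}
m_i=2i-1,\qquad a_i=-\frac{N+i}{N-i}
\end{equation*}
is flat (trivially so if $N=1$). Its weights add up to $N^2$. Apply Lemma \ref{lemma:glue} to two copies, with $N=\lfloor\sqrt{n/2}\rfloor$.
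\end{proof}

\section{Flat chains with nearly optimal integer weights}

For $\theta=\pi/(2N)$ and $\tau=1/\sin\theta$, Lemma \ref{lemma:explicit} gives the Butterworth ladder. Its first weight is $1$ and its total weight is $1/\sin^2\theta\sim4N^2/\pi^2$, which is just what (\ref{eq:law}) requires. In general, however, its weights are not integers. By Lemmas \ref{lemma:existence} and \ref{lemma:nilpotent}, we can change the weights freely and still have $T_{12}=c\,\zeta^N$. The difficulty lies in retaining the inequalities $u_i\le1/2$.

\subsection{Comparing two arrays}

Let $\sigma$ and $\tilde\sigma$ be arrays for the weights $m_i$ and $\tilde m_i$, and let $D=\sigma-\tilde\sigma$. A tilde marks quantities belonging to $\tilde\sigma$. At an interior vertex $w=(j,k)$, eqn. (\ref{eq:rhombus}) gives
\begin{equation}\label{eq:four}
\frac{\alpha_{j,k}}{\tilde\alpha_{j,k}}\cdot\frac{\beta_{j,k}}{\tilde\beta_{j,k}}\cdot\frac{\tilde\alpha_{j+1,k}}{\alpha_{j+1,k}}\cdot\frac{\tilde\beta_{j,k+1}}{\beta_{j,k+1}}=1.
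\end{equation}
The four fractions correspond to the four neighbors $w'$ of $w$. In each fraction, numerator minus denominator equals $D(w)-D(w')$. At $X_i$, eqn. (\ref{eq:boundary}) gives
\begin{equation}\label{eq:source}
m_i\bigl(D(X_i)-D(Y_{i-1})\bigr)+m_{i+1}\bigl(D(X_i)-D(Y_i)\bigr)=f_i,
\end{equation}
in which
\begin{equation}\label{eq:f}
f_i=\tilde u_i\left(1-\frac{m_i}{\tilde m_i}\right)+\tilde v_i\left(1-\frac{m_{i+1}}{\tilde m_{i+1}}\right).
\end{equation}
The next lemma combines a maximum principle with the planarity of the graph.

\begin{lemma}\label{lemma:planar}
Suppose that $D(Y_{j-1})<D(X_j)<D(Y_j)$ for some $j$. Let $\Omega_-$ be the connected component of $\{w:D(w)<D(X_j)\}$ that contains $Y_{j-1}$, and let $\Omega_+$ be the component of $\{w:D(w)>D(X_j)\}$ that contains $Y_j$. Then at least one of the following is true.\\
(i) The minimum of $D$ over $\Omega_-$ is attained at some $X_i$ with $i<j$ and $f_i<0$.\\
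(ii) The maximum of $D$ over $\Omega_+$ is attained at some $X_i$ with $i>j$ and $f_i>0$.
\end{lemma}

\begin{proof}
Say that $\Omega_-$ \emph{escapes} if it contains an axis vertex or some $X_i$ with $i>j$. Say that $\Omega_+$ escapes if it contains an axis vertex or some $X_i$ with $i<j$.

Suppose that both escape, at vertices $w_-$ and $w_+$. These are not both axis vertices, because $D$ vanishes on the axes. The graph lies in the closed polygon bounded by the axes and by the staircase $Y_0,X_1,Y_1,\ldots,X_{N-1},Y_{N-1}$. On the boundary of this polygon, the four distinct vertices $w_+,Y_{j-1},Y_j,w_-$ occur in this cyclic order. A path in $\Omega_-$ from $Y_{j-1}$ to $w_-$ must then meet a path in $\Omega_+$ from $Y_j$ to $w_+$. This is impossible, as $\Omega_-$ and $\Omega_+$ are disjoint.

Suppose now that $\Omega_-$ does not escape. Let $\mu$ be the minimum of $D$ over $\Omega_-$, and let $Z$ be the subset of $\Omega_-$ where it is attained. Every neighbor $w'$ of a vertex of $\Omega_-$ satisfies $D(w')\ge\mu$, since either $w'\in\Omega_-$ or $D(w')\ge D(X_j)$. If $w\in Z$ is interior, all fractions in (\ref{eq:four}) are thus at most $1$. Hence they equal $1$, and all neighbors of $w$ belong to $Z$. If $w=X_i\in Z$ and $f_i\ge0$, the same conclusion follows from (\ref{eq:source}). Because the graph is connected and $X_j\notin Z$, the set $Z$ must contain some $X_i$ with $f_i<0$. Here $i<j$, proving (i).

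If $\Omega_+$ does not escape, the same argument with reversed inequalities gives (ii).
\end{proof}

\subsection{Rounding the weights}

The theorem that follows supplies the missing chains.

\begin{theorem}\label{th:integer}
Let $\varepsilon>0$. For all sufficiently large $N$, there is a flat chain of length $N$ whose weights are integers with sum at most $(4/\pi^2+\varepsilon)N^2$.
\end{theorem}

\begin{proof}
\emph{Step 1: the weights.} For $0<\delta<1/4$ and $\pi/3<\psi<\varphi<\pi/2$, define the continuous function
\begin{equation*}
g(t)=\begin{cases}2t,&0\le t\le\delta,\\ 2\delta\,\sin(2\psi t)/\sin(2\psi\delta),&\delta\le t\le1-\delta,\\ g(1-\delta),&1-\delta\le t\le1.\end{cases}
\end{equation*}
As $\delta\to0$ and $\psi\to\pi/2$, $g(t)$ tends uniformly to $(2/\pi)\sin(\pi t)$. We can therefore fix $\delta,\psi,\varphi$ so that $\int_0^1g<4/\pi^2+\varepsilon$. In what follows, $N$ is large, and all constants (including those implied by $O$) depend only on $\delta,\psi,\varphi$. A quantity is ``of order'' $N^{\pm1}$ if its ratio to $N^{\pm1}$ lies between two positive constants. Let
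\begin{equation*}
t_i=\frac{2i-1}{2N},\qquad m_i=\lceil Ng(t_i)\rceil,\qquad r_i=\frac{m_i}{\sin(2\varphi t_i)},\qquad1\le i\le N.
\end{equation*}
Then $\sum m_i=N^2\int_0^1g+O(N)$, which is within the required bound. Note that $m_i=2i-1$ when $t_i\le\delta$, and that $m_i$ is constant when $t_i\ge1-\delta$.

\emph{Step 2: the $r_i$ are almost increasing.} Let $r(t)=g(t)/\sin(2\varphi t)$. On the three subintervals, the derivative of $\ln r$ equals, respectively,
\begin{equation*}
\frac1t-2\varphi\cot(2\varphi t),\qquad2\psi\cot(2\psi t)-2\varphi\cot(2\varphi t),\qquad-2\varphi\cot(2\varphi t).
\end{equation*}
The first two are positive because $y\cot y$ decreases strictly from $1$ on $(0,\pi)$. The third is positive because $\pi/2<2\varphi t<\pi$ there. Thus $r$ is increasing, and on $[\delta/4,1]$ the derivative of $\ln r$ lies between two positive constants. Furthermore,
\begin{equation}\label{eq:r}
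\ln r_i=\ln N+\ln r(t_i)+O(1/N),
\end{equation}
with no error when $t_i\le\delta$. It follows that there is an integer $L$, independent of $N$, such that
\begin{equation}\label{eq:monotone}
r_i\le r_{i'}\quad\text{if }i\le i'\text{ and either }t_{i'}\le\delta,\text{ or }t_i\ge1-\delta,\text{ or }i'-i\ge L.
\end{equation}
The first two cases are immediate. In the third we may assume $t_{i'}>\delta$, so that $t_{i'-L}\ge\delta/4$. Then $\ln r(t_{i'})-\ln r(t_i)$ is at least a positive constant times $L/N$, and this outweighs the errors in (\ref{eq:r}) if $L$ is large enough.

\emph{Step 3: the comparison array.} Let $\sigma$ be an array for the $m_i$, as provided by Lemma \ref{lemma:existence}. By Lemma \ref{lemma:nilpotent}, it suffices to derive a contradiction from the assumption that $u_j>1/2$ for some $j$. Let $\tilde\sigma$ be the array (\ref{eq:explicit}) with $\theta=\varphi/N$ and $\tau=r_j$. Then
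\begin{equation}\label{eq:comparison}
\frac{m_i}{\tilde m_i}=\frac{r_i}{r_j},\qquad u_j-\tilde u_j=\tilde v_j-v_j>\frac12\tan\frac{j\varphi}N\,\cot\varphi>0.
\end{equation}
Since $m_j=\tilde m_j$, we also have
\begin{equation}\label{eq:slopes}
\begin{aligned}
m_j\bigl(D(X_j)-D(Y_{j-1})\bigr)&=u_j-\tilde u_j,\\
m_{j+1}\bigl(D(Y_j)-D(X_j)\bigr)&=\frac{r_{j+1}}{r_j}\,\tilde v_j-v_j.
\end{aligned}
\end{equation}

\emph{Step 4: the case $t_j\le\delta/2$ or $t_j\ge1-\delta/2$.} For large $N$, (\ref{eq:monotone}) gives $r_i\le r_j$ for all $i\le j$, and $r_i\ge r_j$ for all $i\ge j$. Both quantities in (\ref{eq:slopes}) are then positive, so Lemma \ref{lemma:planar} applies. But (\ref{eq:f}) gives $f_i\ge0$ for $i<j$ and $f_i\le0$ for $i>j$, which excludes both of its alternatives.

\emph{Step 5: the case $\delta/2<t_j<1-\delta/2$.} Eqns. (\ref{eq:f}), (\ref{eq:r}), and (\ref{eq:monotone}) now give
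\begin{equation}\label{eq:window}
f_i\ge0\ \ (i<j-L),\qquad f_i=O(1/N)\ \ (|i-j|\le L),\qquad f_i\le0\ \ (i>j+L).
\end{equation}
The number $\tau$ is of order $N$, and so are the $m_i$ with $|i-j|\le L+1$. For these $i$, the vertices $Y_i$ are interior, and the increments of $\tilde\sigma$ at $X_i$ and $Y_i$ are of order $1/N$, because all the sines in (\ref{eq:increments}) are bounded away from zero there. The lower bound in (\ref{eq:comparison}) is also bounded away from zero, and $r_{j+1}/r_j=1+O(1/N)$. Thus (\ref{eq:slopes}) yields a constant $c>0$ for which
\begin{equation}\label{eq:steep}
D(X_j)-D(Y_{j-1})\ge\frac cN,\qquad D(Y_j)-D(X_j)\ge\frac cN.
\end{equation}

Suppose that alternative (i) of Lemma \ref{lemma:planar} holds, with minimum $\mu=D(X_i)$. By (\ref{eq:window}), $j-L\le i<j$. By (\ref{eq:steep}), $D(X_j)\ge\mu+c/N$. Consider the path
\begin{equation*}
X_i,\ Y_i,\ X_{i+1},\ \ldots,\ Y_{j-1},\ X_j,
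\end{equation*}
which has at most $2L$ steps. We show by induction along the path that each of its vertices $w$ belongs to $\Omega_-$ and satisfies $D(w)=\mu+O(N^{-2})$. This is true of $X_i$. If it is true of $w$, then all neighbors $w'$ of $w$ satisfy $D(w')\ge\mu$, so that
\begin{equation}\label{eq:onesided}
D(w)-D(w')\le O(N^{-2}).
\end{equation}
If $w=X_l$, then (\ref{eq:source}), $f_l=O(1/N)$, and (\ref{eq:onesided}) give $|D(w)-D(w')|=O(N^{-2})$ for both neighbors. If $w=Y_l$, then (\ref{eq:onesided}) shows that each fraction in (\ref{eq:four}) is at most $1+O(1/N)$. Their product being $1$, each equals $1+O(1/N)$, and again $|D(w)-D(w')|=O(N^{-2})$. In either case, the next vertex $w'$ of the path has $D(w')=\mu+O(N^{-2})<D(X_j)$, and so belongs to $\Omega_-$.

As the number of steps is bounded, the implied constants remain independent of $N$ and $j$. For large $N$ we thus arrive at $X_j\in\Omega_-$, a contradiction. Alternative (ii) is excluded in the same way, using the path $X_i,Y_{i-1},\ldots,Y_j,X_j$ and the second inequality in (\ref{eq:steep}). There, (\ref{eq:onesided}) holds with $w$ and $w'$ interchanged, and each fraction in (\ref{eq:four}) is at least $1-O(1/N)$.
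\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
Fix $\varepsilon>0$, and let $N$ be the largest integer with $2(4/\pi^2+\varepsilon)N^2\le n$. For large $n$, Theorem \ref{th:integer} and Lemma \ref{lemma:glue} give $E(n,\infty)\ge2N$. Therefore
\begin{equation*}
\liminf_{n\to\infty}\frac{E(n,\infty)}{\sqrt n}\ge\sqrt{\frac2{4/\pi^2+\varepsilon}}.
\end{equation*}
Letting $\varepsilon\to0$ gives the first inequality in (\ref{eq:law}). The second holds by definition, and the third is (\ref{eq:upper}) with $R=n$.
\end{proof}

\section{Two consequences}

\subsection{Small dimensions}

Letting $R\to\infty$ in (\ref{eq:upper}) gives $E(n,\infty)\le\pi\sqrt{n/2}$. For small $n$, this leads to exact values.

\begin{corollary}
For $3\le n\le9$, we have $E(n,\infty)=\lfloor\pi\sqrt{n/2}\rfloor$. For $n\ge2$, all $n$ eigenvalues of $\Kx(\rho)$ can simultaneously be made arbitrarily large iff $n\le4$.
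\end{corollary}

\begin{proof}
The weights $(1)$, $(1,1)$, and $(1,2,1)$ belong to flat chains. For the last two, take $\theta=\pi/(2N)$ and $\tau=1/\sin\theta$ in Lemma \ref{lemma:explicit}, with $N=2$ and $N=3$. Applied to pairs of these chains, Lemma \ref{lemma:glue} gives $E(2,\infty)=2$, and gives the entries of Table \ref{tab:small} as lower bounds. Those entries coincide with the integer part of the upper bound. Finally, $\pi\sqrt{n/2}<n$ for $n\ge5$.
\end{proof}

\subsection{On the size of the $j$th eigenvalue}

Order the eigenvalues of $\Kx(\rho)$ so that $|\lambda_1|\ge\cdots\ge|\lambda_n|$, and let $\Lambda(n,j)$ be the supremum of $|\lambda_j|$ over all $\rho\in\mathbb{C}$ and all $\mathbf{x}$. Our last corollary shows that, for fixed $0<\varepsilon<1$ and large $n$, this supremum drops from infinity to order $\sqrt n$ as $j$ passes from $(1-\varepsilon)\pi\sqrt{n/2}$ to $(1+\varepsilon)\pi\sqrt{n/2}$.

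\begin{corollary}
Let $0<\varepsilon<1$. If $n$ is sufficiently large and $j\le(1-\varepsilon)\pi\sqrt{n/2}$, then $\Lambda(n,j)=\infty$. For every $n$ and every $j$ with $\pi\sqrt{n/2}<j\le n$,
\begin{equation*}
\left\lfloor\frac nj\right\rfloor\le\Lambda(n,j)\le\frac{4n}{j-\pi\sqrt{n/2}}.
\end{equation*}
\end{corollary}

\begin{proof}
The first assertion follows from (\ref{eq:law}), and the upper bound from (\ref{eq:upper}). For the lower bound, take $0<\rho<1$ and let $\mathbf{x}$ consist of $j$ runs of consecutive integers, each of length at least $\lfloor n/j\rfloor$. Move the runs infinitely far apart, and then let $\rho\to1$. The limit is block-diagonal with $j$ all-ones blocks, and each block has an eigenvalue equal to its dimension.
\end{proof}

\begin{remark}
Our proof gives no rate for the $o(1)$ in (\ref{eq:law}). In particular, we do not know whether $E(n,n)-\pi\sqrt{n/2}$ remains bounded from below.
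\end{remark}

\end{document}
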